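\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eq}{\leftrightarrow}
\newcommand{\op}{{\bigcirc}}
\newcommand{\clon}{\mathsf{CLoN}}
\newcommand{\clun}{\mathsf{CLuN}}
\newcommand{\clan}{\mathsf{CLaN}}
\newcommand{\cl}{\mathsf{CL}}
\newcommand{\eclon}{\mathsf{CLoNE}}
\newcommand{\aM}{\mathsf{M}}
\newcommand{\aD}{\mathsf{D}}
\newcommand{\aT}{\mathsf{T}}
\newcommand{\aI}{\mathsf{I}}
\newcommand{\Ser}{\mathbf{Ser}}
\newcommand{\Rfl}{\mathbf{Ref}}
\newcommand{\PS}{\textsc{PSpace}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ph}{\varphi}
\newcommand{\ps}{\psi}
\newcommand{\bl}{\trianglelefteq}
\newcommand{\ov}{\overline}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
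\newtheorem{remark}{Remark}

\title{Rules for Monotonic Deontic Logics over \textsf{CLoN} and \textsf{CLuN}:\\ Undecidability from Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which rules can be added to a modal extension of $\clon$ without producing new theorems. Extend the logic $\eclon$ of Vaz Silva and Skurt by monotonicity, the deontic axiom $\Box p\to\Diamond p$, and the axioms that make $\Box$ and $\Diamond$ dual with respect to the weak negation. The resulting logic is decidable and lacks aggregation. We show that unification and admissibility of rules are nevertheless undecidable in it, and in each of its extensions that is sound for serial Kripke models over $\clun$. Admissibility is also undecidable in the corresponding interval of reflexive logics. For the least logics of both intervals, admissibility becomes \PS-complete if duality is dropped, and falls into \PS{} if negation is made classical.
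\end{abstract}

\section*{Introduction}

In this paper we determine, for the basic monotonic deontic logics over $\clon$ and $\clun$, whether one can decide which rules they admit. The logic $\clon$ of \cite{BDK} is positive classical logic with a negation symbol governed by no axiom, and $\clun$ adds Excluded Middle to it. Vaz Silva and Skurt \cite{VS} equip $\clon$ with two extensional operators $\Box$ and $\Diamond$. They call the result $\eclon$ and give it a bi-neighborhood semantics in the style of \cite{DS}. Their goal is a deontic logic that survives moral dilemmas, and the distinctive feature of their semantics is that it can validate axioms connecting the weak negation with the modalities. As a next step they propose to study extensions by rules, and they ask whether rules and axioms can be traded for each other.

A rule can be traded for given axioms only if it is \emph{admissible} in the logic of those axioms, that is, only if it leads from theorems to theorems. So we are led to the decision problem for admissibility, and to its special case \emph{unification}, which asks whether some substitution turns given formulas into theorems. Both problems are decidable for standard transitive modal logics such as $\mathsf{K4}$ and $\mathsf{S4}$ \cite{Ryb}. Chagrov \cite{Cha} constructed a decidable modal logic with undecidable admissibility. Wolter and Zakharyaschev \cite{WZ} found natural examples with the universal modality, and a recent note of Pawlowski \cite{Paw} proves that unification is undecidable in $\mathsf{K}$ itself.

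All these logics have the aggregation axiom $\Box p\wedge\Box q\to\Box(p\wedge q)$, which defenders of moral dilemmas often reject \cite{Mar}. We show that weak negation is a separate source of undecidability, which needs no aggregation. Write $\aM$ for monotonicity, $\aD$ for $\Box p\to\Diamond p$, $\aT$ for reflexivity and $\aI$ for duality. We prove the following.
\begin{enumerate}
\item Unification and admissibility are undecidable in every logic between $\eclon+\{\aM,\aD,\aI\}$ and the logic of serial Kripke models over $\clun$ (Theorem~\ref{t-serial}). All axioms of the lower logic are taken from \cite{VS}.
\item Admissibility is undecidable in every logic between $\eclon+\{\aM,\aT,\aI\}$ and the logic of reflexive Kripke models over $\clun$ (Theorem~\ref{t-refl}).
\item If $\{\aM,\aD\}\subseteq X\subseteq\{\aM,\aD,\aT,\aI\}$, then the logic of $X$ over $\clon$ or $\clun$ has decidable admissibility exactly when $\aI\notin X$, and the problem is then \PS-complete. Over classical logic it is in \PS{} for all these $X$ (Corollary~\ref{c-dich}).
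\end{enumerate}
The idea behind the first two results is that weak negation is sensitive to the syntax of its argument, while duality lets it pass through a string of modal operators. This allows a rule to isolate the string with which an unknown formula begins. Propositional variables then act as variables for strings.

The paper is organized as follows. Section~\ref{s-prelim} introduces the calculi and their models. Section~\ref{s-dec} gives the decision procedure, and Section~\ref{s-undec} the undecidability proofs, which can be read independently of it. Sections~\ref{s-phil} and~\ref{s-final} discuss consequences and open cases. Two longer proofs are in the appendix.

\section{\textsf{CLoN}, \textsf{CLuN} and their modal extensions}\label{s-prelim}

\subsection{Hilbert-calculi}

Formulas are built from denumerably many variables by $\neg,\Box,\Diamond,\wedge,\vee,\to$. The connective $\eq$ is defined as usual, and $\op$ ranges over $\{\Box,\Diamond\}$. The axioms of $\clon$ are those of classical logic for $\wedge,\vee,\to$. Adding Excluded Middle $p\vee\neg p$ gives $\clun$, adding Explosion $p\to(\neg p\to q)$ gives $\clan$, and adding both gives classical logic $\cl$. We call these four systems \emph{bases}, and the last two \emph{explosive}.

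\begin{definition}
A \emph{logic} is a set of formulas that contains the axioms of $\clon$ and is closed under substitution, modus ponens and
\[(\op\mathsf{Ext})\quad \ph\eq\ps\,/\,\op\ph\eq\op\ps .\]
For a base $B$ and a set $X$ of axioms or rules, $B\mathsf{E}+X$ is the least logic that contains $B$ and is closed under $X$. We use these axioms:
\begin{center}
\begin{tabular}{ll}
$\aM$ & $\op(p\wedge q)\to\op p\wedge\op q$, for both operators\\
$\aD$ & $\Box p\to\Diamond p$\\
$\aT$ & $\Box p\to p$ and $p\to\Diamond p$\\
$\aI$ & $\neg\Box p\eq\Diamond\neg p$ and $\neg\Diamond p\eq\Box\neg p$
\end{tabular}
\end{center}
\end{definition}

\begin{remark}
Here $\aI$ consists of the axioms $\mathsf{I}_1$ and $\mathsf{I}_2$ of \cite{VS} for distinct operators, and $\aT$ pairs their reflexivity axiom for $\Box$ with its dual. A logic contains $\aM$ iff it is closed under the rules $(\mathsf{Mon})\ \ph\to\ps\,/\,\op\ph\to\op\ps$.
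\end{remark}

\begin{definition}
A \emph{rule} $\Gamma/\ps$ has a finite set $\Gamma$ of premises. It is \emph{admissible} in $L$ if $\sigma\Gamma\subseteq L$ implies $\sigma\ps\in L$ for every substitution $\sigma$. The set $\Gamma$ is \emph{unifiable} in $L$ if $\sigma\Gamma\subseteq L$ for some $\sigma$.
\end{definition}

If $L$ is not the set of all formulas and $p$ does not occur in $\Gamma$, then $\Gamma$ is unifiable iff $\Gamma/p$ is not admissible.

\subsection{Kripke models}

We need only those bi-neighborhood models of \cite{VS} that come from an accessibility relation.

\begin{definition}
A \emph{model} on a Kripke frame $(W,R)$ gives each formula a verification set $[\ph]^+$ and a rejection set $[\ph]^-$. Verification sets follow the classical clauses for $\wedge,\vee,\to$, and
\begin{align*}
[\neg\ph]^+&=[\ph]^-, & [\Box\ph]^+&=\Box_R[\ph]^+, & [\Diamond\ph]^+&=\Diamond_R[\ph]^+,\\
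&& [\Box\ph]^-&=\Diamond_R[\ph]^-, & [\Diamond\ph]^-&=\Box_R[\ph]^-.
\end{align*}
Here $\Box_RY=\{w\mid R(w)\subseteq Y\}$ and $\Diamond_RY=\{w\mid R(w)\cap Y\neq\varnothing\}$. A formula \emph{fails} at the points that do not verify it. The model is \emph{over $\clun$} if $[\ph]^+\cup[\ph]^-=W$ for all $\ph$. Let $\Ser$ and $\Rfl$ be the sets of formulas that fail nowhere in serial, respectively reflexive, models over $\clun$.
\end{definition}

Both sets are logics. They contain $\clun$, $\aM$, $\aD$, $\aI$ and aggregation for $\Box$, and they are closed under necessitation. Moreover $\Rfl$ contains $\aT$.

A \emph{word} is a finite string over $\{\Box,\Diamond\}$, and $\varepsilon$ is the empty word. A \emph{core} is a formula that does not begin with $\Box$ or $\Diamond$. Every formula is $u\chi$ for a unique word $u$ and core $\chi$. A model is freely determined by the verification sets of variables and the rejection sets of cores.

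\begin{lemma}\label{l-special}
Let $(W,R)$ be serial, $\chi$ a core and $Y\subseteq W$. Verify all variables everywhere, reject $\chi$ exactly on $Y$, and reject all other cores everywhere. This gives a model over $\clun$.
\end{lemma}

\begin{proof}
By induction, a formula that does not contain $\chi$ is both verified and rejected everywhere. Hence $\chi$ is verified everywhere, and $[\ph]^+\cup[\ph]^-=W$ for all cores $\ph$. The modal clauses preserve this equation.
\end{proof}

\section{Extensions with decidable admissibility}\label{s-dec}

Throughout this section $L=B\mathsf{E}+X$, where $B$ is a base, $\{\aM\}\subseteq X\subseteq\{\aM,\aD,\aT,\aI\}$, and \emph{$\aI\in X$ only if $B=\cl$}. We will show that a failure of admissibility in $L$ is always witnessed by a game of polynomial length. Looking for solutions built from few modal atoms is in the spirit of \cite{BM}, and the link between unification and quantified Boolean formulas is familiar from \cite{Baa}.

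\subsection{States and literals}

An \emph{atom} is a variable or a formula that begins with $\neg$, $\Box$ or $\Diamond$. An \emph{assignment} is a map from formulas to $\{0,1\}$ that treats $\wedge,\vee,\to$ classically. It is freely determined by its values on atoms. A \emph{state} is an assignment that makes all of $L$ true, except that for explosive $B$ we exclude the constant assignment $\mathbf 1$. By the completeness of positive classical logic, $L$ consists of the formulas true in all states. States exist, since we may read $\neg$ classically and $\op\ph$ as $\ph$.

Call a Boolean function $f$ \emph{available} if $B$ is explosive or $f(1,\dots,1)=1$. For available $f$ and any $\ph_1,\dots,\ph_k$, some formula has the value $f(v\ph_1,\dots,v\ph_k)$ in every state $v$. Indeed, $\wedge,\vee,\to$ express all functions that preserve $1$, and for explosive $B$ the formula $p\wedge\neg p$ is false in all states.

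\begin{definition}
A \emph{literal} is an atom $a$ or its formal complement $\ov a$, which takes the opposite value. The \emph{modal} literals $\op\ph$ and $\ov{\op\ph}$ have \emph{argument} $\ph$ and \emph{types} $\op$ and $\ov{\op}$. Under an assignment, $\op\ph$ is \emph{on} if $\ph$ is true, and $\ov{\op\ph}$ is \emph{on} if $\ph$ is false. We write $|\ell|$ for the set of states in which $\ell$ is on.

Order the types by the least preorder such that
\begin{itemize}
\item if $\aD\in X$, then $\Box\le\Diamond$ and $\ov\Diamond\le\ov\Box$;
\item if $\aI\in X$, then $\Box\le\ov\Diamond\le\Box$ and $\Diamond\le\ov\Box\le\Diamond$.
\end{itemize}
Put $\ell\bl m$ if $\ell=m$, or if both are modal, $\mathrm{type}(\ell)\le\mathrm{type}(m)$ and $|\ell|\subseteq|m|$. A map $g$ from atoms to $\{0,1\}$ is \emph{monotone} if $\ell\bl m$ implies $g(\ell)\le g(m)$.
\end{definition}

The relation $\bl$ is a preorder, and $\ell\bl m$ iff $\ov m\bl\ov\ell$. Every state is monotone, by $\mathsf{Mon}$ and the axioms in $X$. Every state also obeys the following \emph{local constraints}:
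\begin{itemize}
\item if $B$ has Excluded Middle, then $\neg\ph$ is true when $\ph$ is false;
\item if $B$ is explosive, then $\neg\ph$ is false when $\ph$ is true;
\item if $\aT\in X$, then $\Box\ph$ is false when $\ph$ is false, and $\Diamond\ph$ is true when $\ph$ is true.
\end{itemize}
For a map $g$ on atoms, define the assignment $\hat g$ by recursion. If a local constraint applies to an atom, given the $\hat g$-value of its argument, the atom gets the prescribed value. Otherwise it keeps its $g$-value.

\begin{lemma}\label{l-repair}
If $g$ is monotone, then $\hat g$ is a state.
\end{lemma}

\begin{proof}
For explosive $B$ we have $\hat g(p\wedge\neg p)=0$. We show that $\hat g$ satisfies $L$ by induction on derivations from axiom instances. The axioms of $B$, the axioms $\aT$ and modus ponens are immediate. Without $\aT$ we have $\hat g(\op\ph)=g(\op\ph)$, and with $\aT$ we have
\[\hat g(\Box\ph)=\min(g(\Box\ph),\hat g(\ph)),\qquad \hat g(\Diamond\ph)=\max(g(\Diamond\ph),\hat g(\ph)).\]
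In both cases $\aM$ follows from $\op(\ph\wedge\ps)\bl\op\ph,\op\ps$, and $\aD$ follows from $\Box\ph\bl\Diamond\ph$. If $\aI\in X$, then $\hat g$ treats $\neg$ classically, and monotonicity gives $g(\Diamond\neg\ph)=1-g(\Box\ph)$ and $g(\Box\neg\ph)=1-g(\Diamond\ph)$. This yields $\aI$. Finally, let $\op\mathsf{Ext}$ be applied to $\ph\eq\ps$. Then $g(\op\ph)=g(\op\ps)$ by monotonicity and $\hat g(\ph)=\hat g(\ps)$ by induction, so $\hat g(\op\ph)=\hat g(\op\ps)$.
\end{proof}

\begin{remark}
The extended calculus of \cite{VS} also has the rule $\neg\ph\eq\neg\ps/\neg\op\ph\eq\neg\op\ps$. It makes no difference to our results over $\clon$ and $\clun$. With $\aI$ it follows from $\op\mathsf{Ext}$. Without $\aI$ its premise is a theorem only for $\ph=\ps$: apply Lemma~\ref{l-repair} to the map that is $0$ on $\neg\ph$ alone.
\end{remark}

\subsection{The decision procedure}

\begin{definition}
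A \emph{plan} for $\Gamma/\ps$ consists of the following data.
\begin{enumerate}
\item A substitution $\theta$ and a list $\chi_1,\dots,\chi_n$ of distinct formulas. The list contains $\theta\Gamma$ and $\theta\ps$, and each member is preceded by its proper subformulas.
\item A set of variables in the list, called \emph{holes}. The other atoms in the list are \emph{open}.
\item A set of \emph{links}. These are pairs $(\ell,m)$ of modal literals over the list with $\mathrm{type}(\ell)\le\mathrm{type}(m)$.
\item Sets $S_1,\dots,S_N$ of literals over open atoms, where $N\ge1$, none containing a complementary pair. Modal literals $\ell,m\in S_r$, possibly equal, form a \emph{critical pair} if $\mathrm{type}(\ell)\le\mathrm{type}(\ov m)$. Each critical pair of $S_r$ is given an index $s$ with $1\le s<r$.
\end{enumerate}
A \emph{strategy} gives each hole an available function of the preceding open atoms. A \emph{play} is an assignment on the list that obeys these functions. It is \emph{$k$-fair} if it obeys the local constraints on $\chi_1,\dots,\chi_k$, and if $v(\ell)\le v(m)$ for each link whose atoms are among these formulas. It is \emph{fair} if it is $n$-fair. The strategy \emph{wins} if:
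\begin{itemize}
\item[(W1)] for each link $(\ell,m)$ whose last atom is $\chi_k$, every $(k-1)$-fair play with $\ell$ on has $m$ on;
\item[(W2)] every fair play makes $\theta\Gamma$ true;
\item[(W3)] every fair play that satisfies $S_N$ makes $\theta\ps$ false;
\item[(W4)] if a critical pair has index $s$, both its members are on in every fair play that satisfies $S_s$;
\item[(W5)] if $\ell\in S_r$ and a fair play satisfies the members of $S_r$ that precede $\ell$, then no local constraint forces $\ell$ to be false in that play.
\end{itemize}
\end{definition}

Links will become provable implications. The sets $S_r$ will become consistent, and the last of them will refute the conclusion.

\begin{lemma}[Soundness]\label{l-sound}
If some plan for $\Gamma/\ps$ has a winning strategy, then $\Gamma/\ps$ is not admissible in $L$.
\end{lemma}

\begin{proof}
Define a substitution $\tau$ along the list. It fixes the open variables. It sends a hole $x$ to $\xi\wedge(p_x\to p_x)$, where $p_x$ is a new variable and $\xi$ expresses the function of $x$, applied to the $\tau$-images of the preceding open atoms. No member of the list is sent to $p_x$, and hence none to $p_x\to p_x$. So only $x$ is sent to $\tau x$, and by induction $\tau$ is injective on the list.

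For each state $w$, the map $w\circ\tau$ is a play that obeys the local constraints. All these plays are $k$-fair, by induction on $k$: for a link $(\ell,m)$ whose last atom is $\chi_k$, (W1) gives $|\tau\ell|\subseteq|\tau m|$, so that $\tau\ell\bl\tau m$. Hence $\tau\theta\Gamma\subseteq L$ by (W2).

Next we show, by induction on $r$, that some state satisfies $\tau S_r$. There are no $\ell,m\in S_r$ with $\tau\ell\bl\ov{\tau m}$. For non-modal literals this follows from injectivity, and for modal ones from (W4) and the induction hypothesis. So the set of literals $\bl$-above a member of $\tau S_r$ contains no complementary pair. Let $g$ make these literals true, and let it agree with some fixed state on the remaining atoms. Then $g$ is monotone, so $\hat g$ is a state and $\hat g\circ\tau$ is a fair play. By (W5) and induction along the list, this play satisfies $S_r$.

For $r=N$, condition (W3) gives $\tau\theta\ps\notin L$.
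\end{proof}

\begin{lemma}[Completeness]\label{l-complete}
If $\Gamma/\ps$ is not admissible in $L$, then it has a plan with a winning strategy in which $n$ and $N$ are polynomial in the size of the rule.
\end{lemma}

\begin{proof}
See appendix.
\end{proof}

\begin{theorem}\label{t-dec}
Let $B$ be a base and $\{\aM\}\subseteq X\subseteq\{\aM,\aD,\aT,\aI\}$, with $\aI\in X$ only if $B=\cl$. Then admissibility in $B\mathsf{E}+X$ is in \PS. For $B\in\{\clon,\clun\}$ it is \PS-complete, and so is unification.
\end{theorem}

\begin{proof}
Guess a plan of polynomial size, storing each member of the list by pointers to its immediate subformulas. Conditions (W1)--(W5) and availability say that every play has a certain property, which can be checked in polynomial time. So a winning strategy is a winning strategy in a game with at most $n$ moves, where one player sets the holes and the other the open atoms. Its existence can be tested in polynomial space. The upper bound follows from Lemmas~\ref{l-sound} and~\ref{l-complete} and Savitch's theorem.

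For hardness, take a quantified Boolean formula $\exists x_1\forall y_1\dots\exists x_n\forall y_n\Phi$. For $0\le i\le n$ put $\gamma_i=x_0\wedge\dots\wedge x_i$ and $\eta_i=\neg(\gamma_i\to\gamma_i)$. Obtain $\Phi'$ from $\Phi$ by writing $\xi\to\eta_0$ for each negation of a subformula $\xi$, and $\eta_i$ for $y_i$. We claim that the quantified formula is true iff $\Phi'\vee\eta_0$ is unifiable.

Given Skolem functions $f_i$, let $\sigma x_0=x_0$, and recursively let $\sigma x_i$ express the available function $\sigma\eta_0\vee f_i(\sigma\eta_1,\dots,\sigma\eta_{i-1})$. This is a unifier. Conversely, let $\sigma$ be a unifier and $e\in\{0,1\}^n$. Let $g_e$ be $0$ on $\sigma\eta_0$, $e_i$ on $\sigma\eta_i$ for $i\ge1$, and $1$ on all other atoms. It is monotone, since it agrees with the state $\mathbf 1$ on modal atoms. The state $\hat g_e$ keeps the values of the $\sigma\eta_i$, so it satisfies $\sigma\Phi'$. For $j\ge i$ the formula $\sigma x_i$ is shorter than $\sigma\eta_j$. Hence $\hat g_e(\sigma x_i)$ depends only on $e_1,\dots,e_{i-1}$, and these values are Skolem functions.
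\end{proof}

\section{Extensions with dual operators}\label{s-undec}

We now combine $\aI$ with a weak negation. For a word $u$, let $u^d$ result from exchanging $\Box$ and $\Diamond$. Every logic that contains $\aI$ contains
\begin{equation}\label{e-push}
\neg u\ph\eq u^d\neg\ph .
\end{equation}

\subsection{Serial extensions}

Let $L_0=\eclon+\{\aM,\aD,\aI\}$. For words, write $v\le u$ if $u$ results from $v$ by changing some letters $\Box$ to $\Diamond$. This is a partial order, comparable words have equal length, and $v\le u$ iff $u^d\le v^d$. By $\aD$ and $\mathsf{Mon}$, $v\le u$ implies $v\ph\to u\ph\in L_0$.

We first describe runs of finite automata by formulas, much as unification problems are related to language equations in \cite{BN}.

\begin{definition}
Let $G$ be a regular set of words, given by a finite automaton with initial state $c_0$. Take a new variable $y_c$ for each automaton state $c$. For formulas $\beta$ and $\gamma$, the set $\Acc(G,\beta,\gamma)$ consists of
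\[y_{c_0}\to\gamma\qquad\text{and}\qquad \delta_c\to y_c\quad\text{for each }c.\]
Here $\delta_c$ is the conjunction of the formulas $\op y_{c'}$ for all transitions from $c$ to $c'$ with label $\op$, together with $\beta$ if $c$ is accepting. An empty conjunction is $p\to p$. Different uses of $\Acc$ have disjoint sets of variables $y_c$.
\end{definition}

\begin{definition}
Let $\chi$ be a core and $u=u_1\dots u_n$ a word. The \emph{test model} $\mu(\chi,u)$ has the points $0,\dots,n,\infty$, and we call $n$ its \emph{end}. Put $R(n)=R(\infty)=\{\infty\}$, and for $i<n$ put
\[R(i)=\{i+1\}\ \text{ if }u_{i+1}=\Diamond,\qquad R(i)=\{i+1,\infty\}\ \text{ if }u_{i+1}=\Box .\]
The valuation is that of Lemma~\ref{l-special}, with $\chi$ rejected everywhere except at the end.
\end{definition}

No member of $\Ser$ fails anywhere in $\mu(\chi,u)$. The formula $\neg\chi$ fails exactly at the end, and so $u\neg\chi$ fails at $0$. Negations of other cores fail nowhere.

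\begin{lemma}\label{l-acc}\leavevmode
\begin{enumerate}
\item If $v\in G$ and $v\le u$, then some substitution for the $y_c$ turns $\Acc(G,\beta,u\beta)$ into a subset of $L_0$.
\item Suppose that in $\mu(\chi,u)$ the formula $\beta$ fails at most at the end, and $v\beta$ fails at $0$. Then $v\le u$.
\item Suppose that in $\mu(\chi,u)$ the formula $\beta$ fails at most at the end, and $\gamma$ fails at $0$. Suppose also that $\Acc(G,\beta,\gamma)\subseteq\Ser$ when suitable formulas are put for the $y_c$. Then $\beta$ does fail at the end, and $v\le u$ for some $v\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $c_0,\dots,c_n$ be an accepting run on $v=v_1\dots v_n$. For $y_c$ substitute the conjunction of the formulas $v_{i+1}\dots v_n\beta$ with $c_i=c$. For $i<n$, the conjunct $v_{i+1}y_{c_{i+1}}$ of $\delta_{c_i}$ implies $v_{i+1}\dots v_n\beta$ by $\mathsf{Mon}$. For $i=n$, the formula $\beta$ is a conjunct of $\delta_{c_n}$. So $\delta_c$ implies $y_c$. Finally $y_{c_0}$ implies $v\beta$, and hence $u\beta$.

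2. By induction, every formula is both verified and rejected at $\infty$. Consequently:
\begin{itemize}
\item[$(*)$] If $\op\ph$ fails at a point, then this point is some $i<n$, the formula $\ph$ fails at $i+1$, and $\op\le u_{i+1}$.
\end{itemize}
Apply $(*)$ to the letters of $v$ in turn. We arrive at a point where $\beta$ fails, which must be $n$.

3. The formula put for $y_{c_0}$ fails at $0$. If the formula put for $y_c$ fails at $i$, then so does a conjunct of $\delta_c$. If this conjunct is $\beta$, then $c$ is accepting and $i=n$. Otherwise $(*)$ gives $i<n$ and a transition from $c$ to some $c'$, with label $\le u_{i+1}$, such that the formula put for $y_{c'}$ fails at $i+1$. Repeating this step yields an accepting run on some $v\le u$, and shows that $\beta$ fails at $n$.
\end{proof}

\begin{lemma}\label{l-shift}
It is undecidable, given regular sets $F,G,H$ of words, whether there are words $t,z,t',z',m$ and $f\in F$, $g\in G$, $h\in H$ with
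\begin{equation}\label{e-shift}
tz=z't',\qquad t\le f,\qquad g\le tz,\qquad z\le m,\qquad z'\le m,\qquad m\le h .
\end{equation}
\end{lemma}

\begin{proof}
We use the tiling problem for rectangles. An instance consists of a finite alphabet $\Delta$, a relation $V\subseteq\Delta^2$, and three regular subsets of $\Delta^*$: the rows, the first rows and the last rows. A solution is a sequence $\rho_0,\dots,\rho_e$ of rows of equal length, from a first row to a last row, in which vertically adjacent letters are related by $V$. Solvability is undecidable, by the usual encoding of halting computations as tilings \cite{vEB}.

Let $\Lambda=(\Delta\cup\{\#\})\times\mathbb Z_3$, and call the second coordinate the \emph{tag}. Code a subset of $\Lambda$ by the word of length $|\Lambda|$ that has $\Diamond$ exactly at the places of its members. Code letters as singletons, and strings letter by letter. A \emph{block} is a row followed by $\#$. Define:
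\begin{itemize}
\item $F$ consists of the codes of single blocks with tag $0$.
\item $G$ consists of the codes of strings $\rho_0\#\dots\rho_e\#$ of blocks, from a first row to a last row, where block $j$ has tag $j \bmod 3$. The lengths of the blocks are not restricted.
\item $H$ consists of all concatenations of codes of sets $\{(a,j),(b,j+1)\}$ with $(a,b)\in V\cup\{(\#,\#)\}$.
\end{itemize}
Given a solution of the tiling problem, let $g$ be its code. Let $t=f$ code the first block and $t'$ the last, and define $z,z'$ by $g=tz=z't'$. Let $m=h$ code the sequence of vertically adjacent pairs. Then \eqref{e-shift} holds.

Conversely, assume \eqref{e-shift}. Let $g$ code the string $r$, and let $f$ code a block of length $k$. Codes of different letters are incomparable, so $t\le f$ and $g\le tz$ show that this is the first block of $r$. The words $z,z',m,h$ all have length $(|r|-k)|\Lambda|$. Cut them into pieces of length $|\Lambda|$. The code of $r_i$ lies below the $i$-th piece of $z'$, and the code of $r_{i+k}$ lies below the $i$-th piece of $z$. So both letters belong to the set coded by the $i$-th piece of $h$. If their tags are $j$ and $j+1$ in this order, then the untagged pair is in $V\cup\{(\#,\#)\}$, because tags are counted modulo $3$.

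In particular, if one block has length $k$, then the next block reaches its $\#$ exactly at its $k$-th letter. So all blocks have length $k$, and their rows solve the tiling problem.
\end{proof}

\begin{theorem}\label{t-serial}
Unification and admissibility are undecidable in every logic $L$ with $\eclon+\{\aM,\aD,\aI\}\subseteq L\subseteq\Ser$.
\end{theorem}

\begin{proof}
Let $F,G,H$ be given, and let $A$ be the set of all words. Take variables $p,x_t,x_z,x_{t'},x_{z'},x_m$. Put $q=\neg(p\to p)$ and
\[\kappa_z=\kappa_{t'}=q,\qquad \kappa_t=x_z\wedge x_z,\qquad \kappa_{z'}=x_{t'}\wedge x_{t'},\qquad \kappa_m=\neg\kappa_z\wedge\neg\kappa_{z'} .\]
These formulas remain cores under every substitution. Let $\Gamma$ consist of:
\begin{itemize}
\item[(P1)] $\Acc(F^d,\neg\kappa_t,\neg x_t)$, and $\Acc(A,\neg\kappa_a,\neg x_a)$ for $a\in\{z,t',z',m\}$;
\item[(P2)] $x_t\eq x_{z'}$;
\item[(P3)] $\Acc(G,q,x_t)$;
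\item[(P4)] $\Acc(H^d,\kappa_m,x_m)$;
\item[(P5)] $x_m\to\neg x_z\wedge\neg x_{z'}$.
\end{itemize}
We show that $\Gamma$ is unifiable in $L$ iff \eqref{e-shift} has a solution. Words and substitutions will be related by
\begin{equation}\label{e-shape}
\sigma x_a=a\,\sigma\kappa_a\quad\text{for }a\in\{t,z,t',z'\},\qquad \sigma x_m=m^d\,\sigma\kappa_m .
\end{equation}
If \eqref{e-shape} holds, then $\sigma x_t$ and $\sigma x_{z'}$ are $L_0$-equivalent to $tz\,\sigma q$ and $z't'\,\sigma q$.

Suppose that \eqref{e-shift} holds. Put $\sigma p=p$, and define $\sigma$ by \eqref{e-shape} in the order $z,t',t,z',m$. Then (P2) becomes a theorem of $L_0$. By Lemma~\ref{l-acc}(1) and \eqref{e-push}, we can extend $\sigma$ so that (P1), (P3) and (P4) do as well; here we use $f^d\le t^d$, $g\le tz$ and $h^d\le m^d$. For (P5), note that $\sigma x_m$ implies $m^d\neg\sigma\kappa_z$ by $\mathsf{Mon}$. Since $m^d\le z^d$, it implies $z^d\neg\sigma\kappa_z$, which is equivalent to $\neg\sigma x_z$. The same holds for $z'$.

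Conversely, let $\sigma\Gamma\subseteq L\subseteq\Ser$. For each of the five indices $a$, write $\sigma x_a=u\chi$ with $\chi$ a core. In $\mu(\chi,u^d)$ the formula $\neg\sigma x_a$ fails at $0$, and $\neg\sigma\kappa_a$ fails at most at the end. By (P1) and Lemma~\ref{l-acc}(3) it does fail there, so $\sigma\kappa_a=\chi$. Hence there are words $t,z,t',z',m$ that satisfy \eqref{e-shape}. The same application of the lemma gives $f^d\le t^d$, that is $t\le f$, for some $f\in F$.

In $\mu(\sigma(p\to p),tz)$ the formula $\sigma q$ fails exactly at the end, and $\sigma x_t$ fails at $0$. By (P3) and Lemma~\ref{l-acc}(3), $g\le tz$ for some $g\in G$. By (P2) and Lemma~\ref{l-acc}(2), $z't'\le tz$. Symmetrically $tz\le z't'$, so these words are equal.

In every test model for the core $\sigma\kappa_z$ or $\sigma\kappa_{z'}$, the formula $\sigma\kappa_m$ fails exactly at the end. Thus $\sigma x_m$ fails at $0$ in $\mu(\sigma\kappa_z,m^d)$, and (P4) gives $h^d\le m^d$ for some $h\in H$. In $\mu(\sigma\kappa_z,z^d)$ the formula $\neg\sigma x_z$ fails at $0$. By (P5) so does $m^d\sigma\kappa_m$, and Lemma~\ref{l-acc}(2) gives $m^d\le z^d$. Likewise $m^d\le z'^d$. This establishes \eqref{e-shift}, and the theorem follows from Lemma~\ref{l-shift}.
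\end{proof}

\subsection{Reflexive extensions}

With $\aT$, implications between words no longer preserve length, so a different argument is needed. Write $u\preceq v$ if $v$ results from $u$ by deleting letters $\Box$ and inserting letters $\Diamond$. By $\aT$ and $\mathsf{Mon}$, $u\preceq v$ makes $u\ph\to v\ph$ a theorem.

\begin{lemma}\label{l-refl}
If $u\not\preceq v$ and $\chi$ is a core, then $u\neg\chi\to v\neg\chi$ fails in a reflexive model of the kind described in Lemma~\ref{l-special}.
\end{lemma}

\begin{proof}
Call finite sets $U,V$ of words \emph{separated} if $u\not\preceq v$ for all $u\in U$ and $v\in V$. By induction on the greatest length of their members, we find a point at which all $u\neg\chi$ are verified and all $v\neg\chi$ fail.

Close $U$ under removing an initial $\Box$, and $V$ under removing an initial $\Diamond$. The sets remain separated. Put $U_0=\{u\mid\Box u\in U\}$ and $V_0=\{v\mid\Diamond v\in V\}$. The pairs $(U_0\cup\{u\},V_0)$ for $\Diamond u\in U$, and $(U_0,V_0\cup\{v\})$ for $\Box v\in V$, are separated. Indeed, $u'\preceq v'$ implies $\Box u'\preceq\Box v'$, $\Box u'\preceq\Diamond v'$ and $\Diamond u'\preceq\Diamond v'$.

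Take points for these pairs in disjoint models. Add a root that sees itself and these points, and that rejects $\chi$ iff $\varepsilon\in U$. By induction on the words in $U\cup V$, the root is as required.
\end{proof}

A \emph{term} is a word, possibly followed by one unknown that ranges over words. A \emph{system} is a finite set of \emph{positive} constraints $s\preceq t$ and \emph{negative} constraints $s\not\preceq t$ between terms. The next lemma adapts to $\preceq$ the method that Halfon, Schnoebelen and Zetzsche \cite{HSZ} developed for the subword order.

\begin{lemma}\label{l-arith}
It is undecidable whether a system has a solution.
\end{lemma}

\begin{proof}
See appendix.
\end{proof}

\begin{theorem}\label{t-refl}
Admissibility is undecidable in every logic $L$ with $\eclon+\{\aM,\aT,\aI\}\subseteq L\subseteq\Rfl$.
\end{theorem}

\begin{proof}
Take a system. For each unknown $x$ add $x\preceq x'$ and $\varepsilon\preceq x'$ with a new unknown $x'$, and also add $\varepsilon\not\preceq\Box$. This does not affect solvability. Treat the unknowns as propositional variables, and put $\top=p\to p$ for a further variable $p$. Translate a term $s=ux$ as $\tilde s=u^dx$, and a term $s=u$ as $\tilde s=u^d\top$. Write $\langle s,t\rangle$ for $\neg\tilde s\to\neg\tilde t$. Consider the rule whose premises are the formulas $\langle s,t\rangle$ for the positive constraints, and whose conclusion is
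\[\Box\top\to\bigvee\{\Box\langle s,t\rangle\mid s\not\preceq t\text{ is a negative constraint}\}.\]

Say that $\sigma$ \emph{represents} words $u_x$ if $\sigma x=u_x^d\,\sigma\top$ for all unknowns $x$. By \eqref{e-push}, $\sigma\langle s,t\rangle$ is then equivalent to $u\neg\sigma\top\to v\neg\sigma\top$, where $u$ and $v$ are the values of $s$ and $t$. So it is in $L$ if $u\preceq v$, and otherwise it fails in a model given by Lemma~\ref{l-refl}.

If $\sigma$ represents a solution, it therefore sends the premises into $L$. Take the disjoint union of countermodels for the negative constraints, and add a root that sees every point. The instance of the conclusion fails at the root. Hence the rule is not admissible.

Conversely, let $\sigma$ witness that the rule is not admissible. If $\neg u\chi\to\neg v\chi'\in\Rfl$ for cores $\chi,\chi'$, then $\chi=\chi'$. Otherwise this formula fails at a single reflexive point that rejects all cores except $\chi'$. So the added premises force every $\sigma x$ to have the core $\sigma\top$, and $\sigma$ represents some words. These satisfy the positive constraints. If they violated a negative constraint, the corresponding formula $\sigma\langle s,t\rangle$ would be in $L$. Then $\mathsf{Mon}$ would put the instance of the conclusion in $L$. So the words form a solution, and Lemma~\ref{l-arith} applies.
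\end{proof}

Theorems~\ref{t-dec}, \ref{t-serial} and~\ref{t-refl} combine as follows.

\begin{corollary}\label{c-dich}
Let $\{\aM,\aD\}\subseteq X\subseteq\{\aM,\aD,\aT,\aI\}$. For $B\in\{\clon,\clun\}$, admissibility in $B\mathsf{E}+X$ is \PS-complete if $\aI\notin X$, and undecidable if $\aI\in X$. For $B=\cl$ it is in \PS{} in all cases.
\end{corollary}

\subsection{Rules and axioms}

\begin{corollary}\label{c-rules}
Let $L_0=\eclon+\{\aM,\aD,\aI\}$.
\begin{enumerate}
\item It is undecidable, given a finite set $\mathcal R$ of rules, whether $\mathcal R$ can replace $\aM$, that is, whether $\eclon+(\{\aD,\aI\}\cup\mathcal R)=L_0$.
\item $L_0$ is decidable, but its admissible rules are not recursively enumerable.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Let $\mathcal R$ consist of $\mathsf{Mon}$ and one further rule. The equation holds iff that rule is admissible in $L_0$.

2. Let $\ph\mapsto\ph'$ fix the variables, commute with $\wedge,\vee,\to,\Box,\Diamond$, and send $\neg u\chi$ to $u^d\neg\chi$ for each core $\chi$. Then $\ph\eq\ph'\in L_0$. The translation sends instances of $\aI$ to formulas $\xi\eq\xi$, and it preserves instances of the other axioms and of the rules. So $\ph\in L_0$ iff $\ph'\in\eclon+\{\aM,\aD\}$. This is decidable by Theorem~\ref{t-dec}, applied to rules without premises. It follows that the inadmissible rules of $L_0$ are recursively enumerable. By Theorem~\ref{t-serial}, the admissible ones are not.
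\end{proof}

\section{Philosophical remarks}\label{s-phil}

Read $\Box$ as obligation and $\Diamond$ as permission. Then $L_0$ says very little. Both notions are closed under consequence, what is obligatory is permitted, and each notion is the dual of the other. All logics in Theorem~\ref{t-serial} tolerate dilemmas. The formula $\Box p\wedge\Box\neg p\to\Box q$ fails at a single reflexive point where $p$ is both verified and rejected while $q$ is only rejected.

Vaz Silva and Skurt count it as an advantage of $\clon$ that the modal notions start out independent, and can be joined afterwards by bridge principles. Corollary~\ref{c-dich} shows how much the choice of bridge matters. As long as only $\aD$ joins the two monotonic operators, one can test whether a proposed pattern of inference adds new theorems. Once they are also dual, no effective list contains exactly the patterns that add none. Giving up aggregation does not avoid this cost, since the interval in Theorem~\ref{t-serial} contains logics both with and without it.

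\section{Final remarks}\label{s-final}

We have located the boundary of decidability for the logics over $\clon$ and $\clun$ given by $\aM$, $\aD$ and any choice from $\aT$ and $\aI$. Several neighboring cases remain open. We do not know the status of $\eclon+\{\aI\}$ and $\eclon+\{\aM,\aI\}$. Our undecidability proofs use points at which every formula is true, or models close to these, so they do not cover $\clan$. Theorem~\ref{t-refl} makes essential use of the conclusion of a rule, and it leaves unification in the reflexive interval undecided.

\appendix

\section*{Technical Appendix}

\subsection*{Proof of Lemma \ref{l-complete}}

\begin{proof}
Let $\sigma\Gamma\subseteq L$ and $\sigma\ps\notin L$. Enumerate all formulas so that proper subformulas come first, and give each literal the position of its atom. The words \emph{position}, \emph{earlier} and \emph{later} refer to this enumeration. The word \emph{precede} refers to the list that we construct.

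\smallskip\noindent\emph{Base nodes.}
Let $\Sigma$ be the set of formulas $\sigma\chi$ with $\chi$ a subformula of the rule. A member of $\Sigma$ is \emph{visible} if it is $\sigma\chi$ for some such $\chi$ that is not a variable. For visible $\ph$, form $\ph^\circ$ by applying the main connective of $\ph$ to the $\circ$-images of its immediate subformulas. For the other $\ph\in\Sigma$, let $\ph^\circ$ be a new hole. Put $\theta p=(\sigma p)^\circ$. Then $\theta\chi=(\sigma\chi)^\circ$ for all subformulas $\chi$ of the rule. Let $J$ be the set of modal literals whose atoms are visible.

To \emph{copy} a modal literal $z$ is to take a new hole $y$ and form the literal $z^\circ$ with the type of $z$ and argument $y$. Every act of copying uses a new hole. The \emph{originals} of $\ph^\circ$, $z^\circ$ and $y$ are $\ph$, $z$ and the argument of $z$.

For $i\bl j$ in $J$, choose an earliest literal $z_{ij}$ with $i\bl z_{ij}\bl j$. Copy it, and add the links $(i^\circ,z_{ij}^\circ)$ and $(z_{ij}^\circ,j^\circ)$. The \emph{base nodes} are the formulas $\ph^\circ$ for $\ph\in\Sigma$, the atoms of these copies, and their holes. Cut the enumeration after the original of each base node, and call the finite pieces \emph{segments}.

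\smallskip\noindent\emph{Ranks.}
A modal literal $\ell$ has \emph{kind} $(\lambda,j,P)$ if it has type $\lambda$, satisfies $\ell\bl j\in J$, and lies in the segment $P$. A \emph{task} is a pair of kinds for which there are literals $\ell,m$ of these kinds with $|\ell|\cap|m|\neq\varnothing$. For each task choose such $\ell,m$ with the greater of their positions as small as possible. Call this position the \emph{height} of the task, and choose a state in $|\ell|\cap|m|$.

Number the tasks $1,\dots,N-1$ by non-decreasing height, and let $w_1,\dots,w_{N-1}$ be the chosen states. Let $w_N$ be a state that falsifies $\sigma\ps$. Let $w_0=\mathbf 1$ if $B$ is not explosive, and let $w_0$ be any state otherwise. We call $0,\dots,N$ \emph{ranks}, and give $0$ and $N$ infinite height.

For each rank $r$ and each $j\in J$ true in $w_r$, choose an earliest literal $z^r_j\bl j$ that is true in $w_r$. It is not later than $j$, so it lies in a segment. By \emph{its kind} we mean the one with middle entry $j$. Copy it, call the result a copy \emph{of rank $r$}, and add the link $((z^r_j)^\circ,j^\circ)$.

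\smallskip\noindent\emph{The list.}
The list begins with new open variables $e_1,\dots,e_N$. The \emph{rank of a play} is the least $s$ with $e_s$ false, or $0$ if there is none. Then, for each segment in turn, we list:
\begin{enumerate}
\item for $r=0,\dots,N$, the atoms of the copies of rank $r$ whose originals lie in the segment, in the order of their originals, each immediately preceded by its hole;
\item the base nodes whose original ends the segment: first atoms of copies, then the image of a visible formula if there is one, then holes.
\end{enumerate}
Let $S_r$ consist of the literals over $e_1,\dots,e_N$ which say that the rank is $r$, and of those among the following literals whose originals have position below the height of $r$:
\begin{itemize}
\item the copies of rank $r$;
\item the literals $\ell^\circ$ such that $\ell$ is non-modal, has a visible atom, and is true in $w_r$.
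\end{itemize}
The plan uses $S_1,\dots,S_N$, and the indices of critical pairs are chosen below. The numbers of base nodes, kinds, tasks and copies are all polynomial.

\smallskip\noindent\emph{The strategy.}
Let $v$ give values to the open atoms, with rank $s$. For a modal literal $\ell$, write $*\bl\ell$ if $w_s(\ell)=1$, and $\ell\bl *$ otherwise. Let $z^\circ_{*j}$ be the copy of $z^s_j$, and let $z^\circ_{i*}$ be the complement of the copy of $z^s_{\ov i}$. With $i,j$ ranging over $J\cup\{*\}$, and with $\max\varnothing=0$ and $\min\varnothing=1$, put
\[h(\ell)=\max_{i\bl\ell}\ \min_{\ell\bl j}\ v(z^\circ_{ij}).\]
The case $i=j=*$ does not occur. Each copy used here exists and has an original not later than $\ell$, because $\ell$ or $\ov\ell$ was a candidate when that original was chosen. The function $h$ preserves $\bl$, since moving $\ell$ upwards adds indices $i$ and removes indices $j$.

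For modal $\ell$, let $g(\ell)$ be the majority of $h(\ell)$, $1-h(\ov\ell)$ and $w_s(\ell)$. Then $g(\ov\ell)=1-g(\ell)$. For a non-modal atom $a$, put $g(a)=v(a^\circ)$ if $a$ is visible, and $g(a)=w_s(a)$ otherwise. The map $g$ is monotone for every $v$, so $\hat g$ is a state by Lemma~\ref{l-repair}. Set the holes as follows.
\begin{itemize}
\item A base hole, or the hole of a copy of rank $s$, gets the $\hat g$-value of its original.
\item A copy of rank $r>s$ is turned on iff $\hat g\in|\ell|$ for some $\ell$ of the kind of its original.
\item A copy of rank $r<s$ is turned off.
\end{itemize}
The value $\hat g(\ph)$ depends only on $s$ and on those open atoms, among the base nodes and the copies of rank $s$, whose originals are not later than $\ph$. The argument of a literal is earlier than the literal. So, by the order of the list, the value of each hole depends only on preceding open atoms.

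\smallskip\noindent\emph{Claim A.} If a play $v$ is $k$-fair, $\ph\in\Sigma$, and $\ph^\circ$ is among the first $k$ members of the list, then $v(\ph^\circ)=\hat g(\ph)$.

We argue by induction. Holes and binary connectives are immediate. For a visible atom it suffices to show $g(\ph)=v(\ph^\circ)$, since $v$ obeys the local constraints. For non-modal atoms this holds by definition. Let $\ell\in J$ have the atom $\ph$. The copies used in $h(\ell)$ precede $\ph^\circ$, so $v$ respects their links with $\ell^\circ$ and its complement. Every minimum in $h(\ell)$ includes the index $j=\ell$, and is therefore at most $v(\ell^\circ)$. The minimum for $i=\ell$ is at least $v(\ell^\circ)$. So $h(\ell)=v(\ell^\circ)$. The same holds for $\ov\ell$, and hence $g(\ell)=v(\ell^\circ)$.

\smallskip\noindent\emph{Claim B.} Let $v$ have rank $s$, and let $d$ be at most the height of $s$. If $v$ satisfies the members of $S_s$ whose originals have position below $d$, then $\hat g$ and $w_s$ agree on all formulas of position below $d$.

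Let $\ell$ be modal, with position below $d$. If $w_s(\ell)=1$, the minimum for $i=*$ is $1$. If $w_s(\ell)=0$, every minimum includes a value $v(z^\circ_{i*})=0$. So $h(\ell)=w_s(\ell)$. It follows that $g$ and $w_s$ agree on all atoms of position below $d$. Since $w_s$ obeys the local constraints, the claim follows.

\smallskip\noindent\emph{Availability.}
Let $B$ be non-explosive, and let all open atoms be true. The play has rank $0$ and satisfies $S_0$, so $\hat g=\mathbf 1$ by Claim B. In $\mathbf 1$ every modal atom is on and every complement of one is off. Hence all holes get the value $1$.

\smallskip\noindent\emph{The strategy wins.}
For (W1), first take a link between base nodes. By Claim A and the definition of the strategy, the two arguments have the $\hat g$-values of their originals. The originals of the two literals are related by $\bl$ and $\hat g$ is a state, so the condition holds. Now take a link $((z^r_j)^\circ,j^\circ)$. If the copy is on, then $\hat g\in|\ell|$ for some $\ell\bl j$. So $\hat g\in|j|$, and $j^\circ$ is on by Claim A.

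Condition (W2) follows from Claim A, because $\hat g$ is a state. Condition (W3) follows from Claims A and B.

For (W4), take a critical pair in $S_r$, with originals $z$ and $z'$. Both are true in $w_r$, so $z\bl\ov{z'}$ fails, and hence $|z|\cap|z'|\neq\varnothing$. Their kinds therefore form a task whose height is below the height of $r$. Its rank $s<r$ is the index of the pair. In a play that satisfies $S_s$, Claim B shows that $\hat g$ agrees with $w_s$ on the arguments of the two literals chosen for this task. These literals are thus on in $\hat g$, and the strategy turns both copies on.

For (W5), no local constraint concerns the variables $e_i$. Let $\ell^\circ$ be any other member of $S_r$, with original $\ell$. The literals that fix the rank precede it, and so do the members of $S_r$ with earlier originals. By the two claims and the definition of the strategy, the argument of $\ell^\circ$ has the value that $w_r$ gives to the argument of $\ell$. Since $w_r$ is a state that makes $\ell$ true, no local constraint forces $\ell^\circ$ to be false.
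\end{proof}

\subsection*{Proof of Lemma \ref{l-arith}}

\begin{proof}
Write $a$ for $\Box$ and $b$ for $\Diamond$, and let $|u|_a$ and $|u|_b$ count these letters in $u$. If $u\preceq v$ and $|u|_a=|v|_a$, then $v$ arises from $u$ by insertions of $b$ alone. If $u\preceq v$ and $|u|_b=|v|_b$, then it arises by deletions of $a$ alone. In particular, $\preceq$ is antisymmetric.

Call a relation \emph{definable} if it is a projection of the solution set of a system. We represent the number $n$ by $b^n$. It is undecidable whether finitely many equations of the forms $x=1$, $x=y+z$ and $x=yz$ have a solution in positive integers \cite{Mat}. So it suffices to define the numbers, addition, and multiplication of positive numbers.

\begin{enumerate}
\item \emph{Counting.} We have $x\in b^*$ iff $\varepsilon\preceq x$, and $x\in a^*$ iff $x\preceq\varepsilon$. Further, $|u|_b=n$ iff $u\preceq b^n$ and $bu\not\preceq b^n$. Likewise, $|u|_a=n$ iff $a^n\preceq u$ and $a^n\not\preceq au$. So the number $|u|_b$ and the relation $|u|_a=|v|_a$ are definable.

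\item \emph{Addition.} Let $t=b^iab^j$ be a word with one $a$. The number $j$ is determined by $ab^j\preceq t$ and $ab^{j+1}\not\preceq t$. Hence $k\mapsto b^ka$ is definable, as this is the word with one $a$, with $k$ letters $b$, and with $j=0$. The number $i$ is then determined by $b^ia\preceq t$ and $b^{i+1}a\not\preceq t$. So $(i,j)\mapsto b^iab^j$ is definable, and so is $i+j=|b^iab^j|_b$.

\item \emph{Ends of a word.} We have $u\preceq b^iab^j$ iff some $a$ in $u$ has at most $i$ letters $b$ to its left and at most $j$ to its right. Put $k=|u|_b$ and let $n\ge1$. Then:
\begin{itemize}
\item $u$ begins with $b^na$ iff $u\preceq b^nab^k$ and $bu\not\preceq b^nab^k$;
\item $u$ ends with $a$ iff $u\preceq b^ka$;
\item $u$ ends with $ab^n$ iff $u\preceq b^kab^n$ and $u\not\preceq b^kab^{n-1}$.
\end{itemize}

\item \emph{Periodic words.} For $n\ge1$, we claim that $v\in(b^na)^*b^n$ iff there are $u$ and $z$ such that
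\begin{itemize}
\item $av\preceq u$, $|u|_a=|av|_a$, $|u|_b=|v|_b+n$, and $u$ begins with $b^na$;
\item $z\preceq u$, $z\preceq v$, $|z|_a=|u|_a$, $|z|_b=|v|_b$, $z$ ends with $a$, and $u$ ends with $ab^n$.
\end{itemize}
If $v$ has this form, take $u=b^nav$ and $z=va$. Conversely, the first line forces $u=b^nav$, and the second then forces $u=zb^n$. So $v$ ends with $b$. Since $v$ arises from $z$ by deleting one $a$, and $z$ ends with $a$, we have $z=va$. Thus $b^nav=vab^n$. Writing $v=b^{k_0}a\cdots ab^{k_e}$, this says that $(n,k_0,\dots,k_e)=(k_0,\dots,k_e,n)$. So all $k_i$ equal $n$.

\item \emph{Multiplication.} For $k,n\ge1$ we have $r=kn$ iff there are $v\in(b^na)^*b^n$ and $v'\in(ba)^*b$ with $|v|_a=|v'|_a$, $|v'|_b=k$ and $|v|_b=r$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
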